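# A nonexpansive mapping with closed convex values and no fixed point in a uniformly smooth renorming of Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quasi-equilibrium problem is feasible only if its constraint mapping has a fixed point. The classical fixed point theorems for nonexpansive multivalued mappings require compact values, whereas constraint sets in infinite dimensions are usually only closed, bounded and convex. We show that convexity cannot in general replace compactness, even in spaces arbitrarily close to a Hilbert space. For every small $\varepsilon>0$ we construct a uniformly smooth norm on $\ell_2$, within a factor $1+\varepsilon$ of the usual one, and a self-mapping of the Hilbert ball that has closed convex values, is nonexpansive for the new norm, and has no fixed point. In the Hilbert norm, all iterates of this mapping are $(1+\varepsilon)$-Lipschitz. The new norm is not strictly convex, and uniformly convex norms are not covered.

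**Keywords:** Quasi-equilibrium problem, fixed point problem, multivalued nonexpansive mapping, hemicompactness, uniformly smooth space, renorming

## 1 Introduction

Let $X$ be a real Banach space, $C\subset X$ a nonempty closed bounded convex set, $f:C\times C\to\mathbb R$ a bifunction, and $T:C\to 2^C$ a mapping with nonempty closed convex values. The quasi-equilibrium problem reads

$$\text{(QEP)}\qquad \text{Find } p\in T(p) \text{ such that } f(p,y)\ge 0 \text{ for all } y\in T(p).$$

It combines two simpler problems.

- For constant $T$, it is an equilibrium problem.
- For $f=0$, it is the fixed point problem $p\in T(p)$, which describes the feasible points of (QEP).

Iterative methods for (QEP) take the solvability of the second problem for granted (see e.g. [1–3]). For instance, Thang and Le [1] assume that the constraint sets along the iterates have a common point. To obtain strong convergence, they use the Mann scheme of [4] and also require $T$ to be hemicompact. It is natural to ask whether nonexpansiveness of $T$ alone would secure a feasible point.

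If $T$ is a strict contraction, then closed values suffice, by Nadler's theorem [5]. For nonexpansive mappings with *compact* convex values, fixed points exist

- in Hilbert spaces [6] and in reflexive spaces with Opial's property [7];
- in uniformly convex spaces [8] and in spaces with nonempty compact asymptotic centers [9];
- in uniformly smooth spaces [10].

We refer to the surveys [11, 12]. For single-valued mappings, the recent preprint [13] establishes the fixed point property in every reflexive space, while Alspach's counterexample [14] lives in $L_1$. In a reflexive space, closed bounded convex values are weakly compact, and one might hope that this is enough.

The aim of this paper is to show that it is not. In Theorem 13 we construct a uniformly smooth norm on $\ell_2$, as close as we wish to the Hilbert norm, and a fixed point free mapping with closed convex values that is nonexpansive for this norm. To our knowledge, no convex-valued example of this kind was known in any reflexive space. The theorem has three consequences.

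- Compactness of the values cannot be dropped from [10], and [13] does not extend to mappings with closed convex values.
- No geometric condition shared by all norms close to the Hilbert norm, such as uniform normal structure or uniform nonsquareness, guarantees fixed points for such mappings.
- A single-valued self-mapping of the Hilbert ball has a fixed point if its iterates share a Lipschitz constant below $\pi/2$ [15]. For closed convex values, no constant greater than $1$ has this property.

Our norm is not strictly convex. The result therefore does not settle the question for uniformly convex norms, including the Hilbert norm used in [1].

The mapping is obtained from Euler steps for a differential inclusion. Its right-hand side satisfies a relaxed one-sided Lipschitz condition in the spirit of Donchev and Farkhi [16]. Cutting a vector according to the mass of its tail is a device from the theory of Lipschitz retractions (see e.g. [17]), and the use of flat faces was suggested by Bynum's spaces [18]. The main new ingredient is a family of skew-symmetric affine fields. It confines the directions in which the mapping is almost isometric to a class so small that the unit sphere can be flattened along it.

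The paper is organized as follows. Section 2 contains notation and auxiliary results. The construction and the proof of the main theorem are in Section 3. Section 4 gives some consequences.

## 2 Preliminaries

We denote by $d^H$ the Hausdorff distance between nonempty bounded subsets of a normed space.

**Definition 1** A mapping $T$ with nonempty bounded values is called

(i) *$L$-Lipschitz* if $d^H(T(x),T(y))\le L\|x-y\|$ for all $x,y$, and *nonexpansive* if this holds with $L=1$;

(ii) *hemicompact* if every sequence $\{x^k\}$ with $d(x^k,T(x^k))\to0$ has a convergent subsequence.

The following facts are standard.

**Lemma 2**

(i) *For closed bounded convex sets $A,B$, we have $d^H(A,B)=\sup_\xi|\inf_A\xi-\inf_B\xi|$, where $\xi$ ranges over the dual unit ball.*

(ii) *If $T_1,T_2$ are $L_1$- and $L_2$-Lipschitz, then $x\mapsto\bigcup_{y\in T_1(x)}T_2(y)$ is $L_1L_2$-Lipschitz.*

(iii) *A Lipschitz function on an open convex subset of $\mathbb R^N$ is differentiable almost everywhere. It is $L$-Lipschitz for a given norm if its gradient has dual norm at most $L$ almost everywhere.*

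(iv) *If $g\le g_1$ near $x$, $g(x)=g_1(x)$, and both functions are differentiable at $x$, then $\nabla g(x)=\nabla g_1(x)$.*

**Lemma 3** *Let $C$ be a closed bounded convex subset of a reflexive space, and let $T_m:C\to2^C$ be $L_m$-Lipschitz with $L_m\to1$. Then*
$$T_\infty(x):=\bigcap_{j}\ \overline{\operatorname{co}}\bigcup_{m\ge j}T_m(x)$$
*has nonempty closed convex values in $C$ and is nonexpansive.*

*Proof.* The intersected sets are weakly compact and decreasing. Hence $T_\infty(x)\neq\emptyset$, and $\inf_{T_\infty(x)}\xi=\liminf_m\inf_{T_m(x)}\xi$ for every functional $\xi$. Now apply Lemma 2(i). □

From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell_2=\ell_2(\mathbb N)$, where $\mathbb N=\{1,2,\dots\}$, and $e_n$ are the unit vectors. For $I\subset\mathbb N$, the vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. The symbols $x_{\ge k}$ and $x_{<k}$ have the obvious meaning. Products, inequalities and the decomposition $x=x^+-x^-$ are coordinatewise. The letter $M$ denotes positive **absolute** constants, which may change from line to line.

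Fix a smooth function $\psi:[0,1]\to[0,1]$ that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$. Given sets $A_k\subset\mathbb N$, put $g_k(0)=0$ and
$$g_k(\xi):=\|\xi\|\,\psi\Big(\frac{\|\xi_{A_k}\|^2}{\|\xi\|^2}\Big),\qquad G(\xi):=\sup_k g_k(\xi)\|\xi_{<k}\|,\qquad \|\xi\|_*^2:=\|\xi\|^2+\varepsilon G(\xi). \tag{1}$$
The functions $g_k$ are $M$-Lipschitz, so
$$|G(\xi)-G(\xi')|\le M(\|\xi\|+\|\xi'\|)\|\xi-\xi'\|. \tag{2}$$

**Lemma 4** *If $\varepsilon>0$ is below an absolute constant, then $\|\cdot\|_*$ is a norm. Its dual norm $\|\cdot\|_\varepsilon$ is uniformly smooth, is nondecreasing in the absolute values of the coordinates, and satisfies*
$$(1+\varepsilon)^{-1}\|x\|\le\|x\|_\varepsilon\le\|x\|. \tag{3}$$

*Proof.* The function $G$ is the supremum of the functions $g_k(\xi)\langle w,\xi\rangle$ with $w=w_{<k}$ and $\|w\|\le1$. These are positively 2-homogeneous and continuously differentiable, and their Hessians are bounded by $M$ away from $0$. Hence $G+M\|\cdot\|^2$ is convex.

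For small $\varepsilon$, the even 2-homogeneous function $\|\cdot\|_*^2$ is therefore strongly convex. So $\|\cdot\|_*$ is a uniformly convex norm, and its dual is uniformly smooth. Both norms are invariant under changes of sign of the coordinates, which gives the monotonicity. Finally, (3) follows from $0\le G\le\|\cdot\|^2$. □

## 3 A convex-valued nonexpansive mapping without fixed points

Let $0<\varepsilon\le10^{-2}$ and $\theta:=\varepsilon^2$, and put
$$K:=\{x\in\ell_2\mid 0\le x_n\le\theta\ \ \forall n\}.$$
Fix integers $b_1=1$ and $1\le b_n<n$ for $n\ge2$, such that every positive integer occurs infinitely often in $\{b_n\}$. Define
$$\tau_k(x):=\|x_{\ge k}\|,\qquad \sigma_k(x):=\|x_{\{n\,\mid\, b_n\ge k\}}\|,\qquad \mu_k:=\sigma_k+\tfrac1{100}\tau_k .$$
These seminorms depend only on $x_{\ge k}$ and are nonincreasing in $k$. They satisfy $\sigma_k\le\tau_k$ and $\tau_k/100\le\mu_k\le2\tau_k$. We shall often use the bound $\|x_{\{n\,\mid\,\tau_n(x)\le r\}}\|\le r$.

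**Lemma 5** *There are vectors $a^n$, supported in $[b_n,n)$, such that*

(i) *$\|a^n\|\le101$ and $\mu_{b_n+1}(a^n)\le1$;*

(ii) *$\mu_{b_n}(a^n)\ge1$ whenever $b_n\ge2$;*

(iii) *for every $x\in K$ there is $n$ with $\|x_{\ge b_n}-a^n\|<\theta/2$.*

*Proof.* For each finitely supported rational $z\in K$, let $b(z)$ be the largest $k$ with $\mu_k(z)\ge1$, or $b(z)=1$ if there is no such $k$. Choose distinct indices $n(z)\ge2$ beyond the support of $z$ with $b_{n(z)}=b(z)$, and put $a^{n(z)}:=z_{\ge b(z)}$. Then $\mu_{b(z)+1}(z)<1$, so $\|a^{n(z)}\|\le\theta+100$. Put $a^1:=0$, and $a^n:=100e_{b_n}$ for all remaining $n$. Claims (i) and (ii) hold by construction, and (iii) holds by density. □

We use the norms of Lemma 4 associated with the sets
$$A_k:=\{n\mid\sigma_k(a^n)\ge3\},$$
and we write $O_n:=\{x\in K\mid\|x_{\ge b_n}-a^n\|\le\theta\}$.

We next define some auxiliary functions. A family $w=(w^n)$ is *admissible* if each $w^n$ is supported in $[b_n,n)$ and $\|w^n\|\le1$. For such a family and $d\in\ell_2$, let
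$$p(d,w)_m:=\Big(\sum_n d_n^2(w^n_m)^2\Big)^{1/2},\qquad\text{so that}\quad\|p(d,w)\|\le\|d\|.$$
By the Hahn–Banach theorem, there is an admissible family $\bar w$ such that $2\langle\bar w^n,x\rangle\le\mu_{b_n}(x)$ for all $x$, with equality at $x=a^n$. Put
$$\tilde\sigma_l(x):=\sup\big\{\langle d-20\theta\,(d+p(d,\bar w)),\,x\rangle\ \big|\ d\ge0,\ \|d\|\le1,\ d_n=0\text{ if }b_n<l\big\}.$$
This function is sublinear and 2-Lipschitz, and it depends only on $x_{\ge l}$. On $K$ it satisfies
$$\sigma_l-40\theta\tau_l\le\tilde\sigma_l\le\sigma_l. \tag{4}$$
With $\eta_{n,l}(x):=\|x_{\{m\ge l\,\mid\, b_m\le n\}}\|$, we set
$$F_{n,l}:=\min\{\tau_l^2,\,150-25\tau_l\}-250\big(\eta_{n,l}-\tfrac1{10}\big)^+-250\big(\tilde\sigma_l-\tfrac1{10}\big)^+,$$
$$V_n:=1+10^8\min\{\mu_{n+1}^2,4\}+\sup_{l\ge2}F_{n,l}.$$
We have $F_{n,l}\le25$ and $F_{n,l}(x)\to0$ as $l\to\infty$. Hence $1\le V_n\le10^9$. Moreover, $V_n$ is $M$-Lipschitz. Finally, with $\phi(t):=\min\{t^+,1\}$, let
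$$\alpha_n:=\phi(\tau_n/\theta-1),\qquad \beta_n:=\phi(2\mu_{b_n+1}-3),\qquad \omega_n:=\alpha_n^2+\beta_n^2,$$
$$\lambda_n:=\phi(2\tau_n-1),\qquad \chi_n:=\phi(4\tau_n-1),\qquad \rho_n:=10^{10}\chi_nV_n.$$

Let $\mathcal P$ be the set of pairs $(q,E)$, consisting of a vector and a matrix, such that

- $q\ge0$ and $\|q\|\le1$;
- $E_{nm}=0$ unless $b_n\le m<n$;
- the $n$-th row and the $n$-th column of $E$ have norm at most $q_n$.

Each pair defines an affine field
$$r_n(x):=\sum_mE_{nm}(x_m-a^n_m)-\sum_mE_{mn}x_m-q_n\sum_{m\ge n}q_mx_m+3\theta q_n. \tag{5}$$
If $x\in K$ and $\mu_{b_n+1}(x)\le2$, then $\tau_{b_n}(x)\le201$. Therefore
$$|r_n(x)|\le800\,q_n\qquad\text{whenever }x\in K\text{ and }\mu_{b_n+1}(x)\le2. \tag{6}$$

For $x\in K$ we define four sets of velocities:
$$\begin{aligned}
U_1(x)&:=\{(z-x)^+\mid\|z\|\le402\},\\
U_2(x)&:=\{u\mid-\omega(x)x\le u\le0\},\\
U_3(x)&:=\bigcup_{(q,E)\in\mathcal P}\big\{u\ \big|\ |u_n-(1-\beta_n(x))r_n(x)|\le800\beta_n(x)q_n\ \ \forall n\big\},\\
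U_4(x)&:=\{-\lambda(x)x+\rho(x)z\mid\|z\|\le1\}.
\end{aligned}$$

**Remark 6** The set $U_4$ pulls $x$ towards the origin without touching its far tail, and so keeps trajectories bounded. It also causes a small expansion, which the term $\varepsilon G$ in (1) will absorb. The sets $U_1,U_2,U_3$ provide contraction in the directions where the change of norm could do harm.

**Lemma 7** *Let $x\in K$ and $u^i\in U_i(x)$ for $i=1,\dots,4$.*

(i) *The vectors $u^1$, $u^3$ and $u^4+x$ have norm at most $M$, and $-2x\le u^2\le0$.*

(ii) *If $x\in O_n$, then $u^i_n\ge0$ for all $i$.*

*Proof.* Claim (i) follows from the definitions, (6), and $\|(1-\lambda(x))x\|\le1$.

If $x\in O_n$, then $\tau_n(x)\le\theta$ and $\mu_{b_n+1}(x)\le1+2\theta$. Hence $\alpha_n,\beta_n,\lambda_n,\rho_n$ vanish at $x$, so $u^2_n=u^4_n=0$ and $u^3_n=r_n(x)$. Each of the first three terms in (5) is at least $-\theta q_n$, which gives $u^3_n\ge0$. Clearly $u^1\ge0$. □

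We now study the functions $h_i(x,\xi):=\inf\{\langle\xi,u\rangle\mid u\in U_i(x)\}$ for finitely supported $\xi$. They are given by
$$\begin{aligned}
h_1&=\min_{I\subset\mathbb N}\big[\langle\xi^-_I,x\rangle-402\|\xi^-_I\|\big],& h_2&=-\sum_n\omega_nx_n\xi_n^+,\\
h_3&=\inf_{(q,E)\in\mathcal P}\sum_n\big[(1-\beta_n)\xi_nr_n-800\beta_nq_n|\xi_n|\big],\quad& h_4&=-\langle\xi,\lambda x\rangle-\|\rho\xi\|,
\end{aligned}$$
and they are Lipschitz in $x$ on bounded subsets of $K$.

Fix $N$, regard $\mathbb R^N$ as a subspace of $\ell_2$, and fix $\xi\in\mathbb R^N\setminus\{0\}$. All gradients below are taken in $\mathbb R^N$, and $\partial_c$ denotes the derivative in the direction $c$. We call $x\in(0,\theta)^N$ *regular* if

- $\mu_k(x)\ne2$ for all $k$;
- the functions $h_i(\cdot,\xi)$, $\|\rho\xi\|$, $\alpha_n$, $\beta_n$, $\lambda_n$, $\chi_n$ and $V_n$ are all differentiable at $x$.

Almost every point is regular. In Lemmas 8–12, $x$ is a fixed regular point and $\zeta^i:=\nabla_xh_i(x,\xi)$.

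Put $k^*:=\min\{k\mid\mu_{k+1}(x)<2\}$ and $Z:=[k^*,\infty)$. The definitions give the following facts.

- We have $\tau_{k^*}(x)\le201$.
- If $n<k^*$, then $\tau_n(x)>1$, so $\alpha_n=\lambda_n=\chi_n=1$ near $x$.
- If $b_n<k^*$, then $\beta_n=1$ near $x$.
- The gradients of $\alpha_n,\beta_n,\lambda_n,\chi_n$ are nonnegative and supported in $Z$.

We also define
$$\hat\xi:=(1-\beta(x))\xi,\qquad c:=\hat\xi^+_{\{n\,\mid\,\tau_n(x)\le2\theta\}},\qquad \Pi:=\langle c,x\rangle\in[0,\,2\theta\|\xi\|].$$
Both $\hat\xi$ and $c$ are supported in $\{n\mid b_n\ge k^*\}\subset Z$, and $\hat\xi$ lies coordinatewise between $c$ and $\xi_Z$.

Choose a minimizer $I$ for $h_1$ and a minimizer $(q,E)$ for $h_3$. The latter exists because only entries with indices at most $N$ matter. Put
$$D_1:=\|\xi_I^-\|,\qquad D_2:=\|\sqrt{\omega}\,\xi^+\|,\qquad D_3:=|\langle q,\hat\xi\rangle|,\qquad D_4:=\|\xi_{<k^*}\|,$$
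$$Q:=\langle q,|\xi_Z|\rangle,\qquad S:=D_1+D_2+D_3,\qquad s:=S+\sqrt{SD_4}.$$

**Lemma 8** *We have*
$$\|\xi_Z-c\|\le2D_1+D_2,\qquad Q\le4S. \tag{7}$$
*For $i=1,2,3$ we have $\|\zeta^i\|\le MS$ and*
$$\langle\xi,\zeta^i\rangle\le-\tfrac14D_i^2+M\sum_{j<i}D_j^2. \tag{8}$$
*Moreover, for $n<k^*$ and these $i$, the number $-\zeta^i_n$ is a multiple of $\xi_n$ by a factor in $[0,2]$.*

*Proof.* By Lemma 2(iv), $\zeta^1=\xi_I^-$, so $\langle\xi,\zeta^1\rangle=-D_1^2$. Comparing $I$ with $Z$ gives $-402D_1\le h_1\le-201\|\xi^-_Z\|$. Hence
$$\|\xi_Z^-\|\le2D_1. \tag{9}$$
Since $0\le\xi_n^+-c_n\le\max\{\alpha_n,\beta_n\}\xi_n^+$, the first inequality in (7) follows. The second one follows from $Q\le D_3+2\|\xi_Z-c\|$.

Next, $\zeta^2=-\omega\xi^+-v$, where $v:=\sum_nx_n\xi_n^+\nabla\omega_n$ is nonnegative and supported in $Z$. We have $\|\nabla\alpha_n\|\le1/\theta$, and $\nabla\alpha_n=0$ unless $\tau_n\le2\theta$. Similarly, $\|\nabla\beta_n\|\le4$, and $\nabla\beta_n=0$ unless $n\in Z$. By the Cauchy–Schwarz inequality,
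$$\|v\|\le\Big(\frac2\theta\cdot2\theta+8\cdot201\Big)D_2.$$
Thus $\langle\xi,\zeta^2\rangle\le-D_2^2+MD_1D_2$ by (9), which gives (8) for $i=2$.

Again by Lemma 2(iv),
$$\zeta^3=\sum_n\hat\xi_n\nabla r_n-\sum_n\big(\xi_nr_n+800q_n|\xi_n|\big)\nabla\beta_n.$$
Only indices with $b_n\ge k^*$ contribute. For these, $\nabla r_n$ is supported in $Z$ and has norm at most $3q_n$. By (6), both sums are supported in $Z$ and have norm at most $MQ$, and the second sum is nonnegative. Since $E-E^{T}$ is skew-symmetric,
$$\sum_n\hat\xi_n\langle\nabla r_n,\hat\xi\rangle=-\sum_{m\ge n}q_n\hat\xi_n\,q_m\hat\xi_m\le-\tfrac12D_3^2.$$
Consequently,
$$\langle\xi,\zeta^3\rangle\le-\tfrac12D_3^2+MQ\big(\|\xi_Z-\hat\xi\|+\|\xi_Z^-\|\big)\le-\tfrac12D_3^2+MS(D_1+D_2),$$
and (8) follows for $i=3$. The remaining claims can be read off from the formulas for $\zeta^i$. □

The next lemma is the key step. It shows that if the numbers $D_i$ are small, then $\xi$ is concentrated on
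$$J:=\{n\mid\|x_{\ge b_n}-a^n\|\le\tfrac14\}.$$

**Lemma 9**

(i) *We have $\|\xi_{\mathbb N\setminus J}\|\le50\theta\|\xi\|+M(S+D_4)$.*

(ii) *If $l\ge2$ and $\mu_l(x)\le\frac13$, then $\tilde\sigma_l(c)\le Ms$.*

*Proof.* Let $w$ be admissible, let $d\ge0$ be supported in $\{n\mid b_n\ge k^*\}$ with $\|d\|\le1$, and put $p:=p(d,w)$. We first show that
$$\Delta:=\sum_nc_nd_n\langle w^n,a^n-x\rangle-5\theta\langle c,d+p\rangle\le Ms. \tag{10}$$
For $0<\nu\le1$, define
$$E'_{nm}:=\frac\nu2d_nw^n_m,\qquad q':=\frac\nu2(d+p)+\sqrt{1-\nu^2}\,\frac{|\xi_{<k^*}|}{D_4},$$
omitting the last term if $D_4=0$. Since $d$ and $p$ are supported in $Z$, we have $(q',E')\in\mathcal P$. Let $r'$ be the corresponding field (5). If $c_n>0$, then $\tau_n(x)\le2\theta$. Since $x\ge0$, for such $n$ we get
$$r'_n(x)\le\frac\nu2\big[d_n\langle w^n,x-a^n\rangle+2\theta p_n+3\theta(d_n+p_n)\big].$$
Hence $\sum_nc_nr'_n\le-\nu\Delta/2$. Using $(q',E')$ in the formula for $h_3$, together with (6), we obtain
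$$h_3\le-\frac\nu2\Delta+800\|\hat\xi-c\|-800(1-\nu^2)D_4.$$
On the other hand, the minimizer $(q,E)$ shows that $h_3\ge-800(Q+D_4)$. By (7), it follows that $\Delta\le M(S/\nu+\nu D_4)$. Taking the infimum over $\nu\in(0,1]$ proves (10).

(i) If $c_n>0$ and $n\notin J$, then $\|a^n-x_{[b_n,n)}\|\ge\frac14-2\theta\ge\frac15$. For these $n$, let $w^n$ be the normalization of $a^n-x_{[b_n,n)}$, and put $w^n=0$ otherwise. If $c_{\mathbb N\setminus J}\neq0$, let $d$ be its normalization. Then (10) gives
$$\|c_{\mathbb N\setminus J}\|\le50\theta\|\xi\|+Ms.$$
The claim follows because $\|\xi-c\|\le D_4+2S$.

(ii) We have $l>k^*$. For every $n$ with $b_n\ge l$, Lemma 5(ii) gives
$$\langle\bar w^n,a^n-x\rangle\ge\tfrac12\big(1-\mu_l(x)\big)\ge\tfrac14 .$$
Now apply (10) with $w=\bar w$ to each $d$ in the definition of $\tilde\sigma_l$. □

We call an index $n$ *old* if there is $l\ge2$ such that
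$$\mu_l(x)\le\tfrac13\qquad\text{and}\qquad\sigma_{n+1}(x_{\ge l})\ge4. \tag{11}$$
The old indices form a finite, possibly empty, interval $[1,k_0)$.

**Lemma 10** *If $\tau_n(x)\ge\frac14$, then $\nabla V_n$ is supported in $Z$ and*
$$\partial_cV_n\ge\begin{cases}\ \ \Pi-Ms&\text{if }n\ge k_0,\\-5\Pi-Ms&\text{if }n<k_0.\end{cases}$$

*Proof.* Since $\tau_l-\tau_{l+1}\le\theta$, some $l\ge2$ satisfies $\frac1{20}\le\tau_l\le\frac1{10}$. By (4), $F_{n,l}\ge\frac1{400}$ for this $l$. As $F_{n,l}$ vanishes on $\mathbb R^N$ for $l>N$, the supremum in $V_n$ is attained. Every maximizer $l$ satisfies
$$\tfrac1{20}\le\tau_l\le6,\qquad\eta_{n,l}\le\tfrac15,\qquad\tilde\sigma_l\le\tfrac15 .$$
By (4), $\mu_l\le\frac15+240\theta+\frac6{100}\le\frac13$, so $l\in Z$. Near $x$ only the maximizers matter, and $\min\{\mu_{n+1}^2,4\}$ is locally constant if $n<k^*$. Hence $\nabla V_n$ is supported in $Z$.

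Fix a maximizer $l$. It suffices to bound from below the right derivative of $10^8\min\{\mu_{n+1}^2,4\}+F_{n,l}$ along $c$. The vector $c$ is supported beyond both $n$ and $l$. The three terms of $F_{n,l}$ contribute as follows.

- The first contributes $2\Pi$ if $\tau_l<5$, and at least $-5\Pi$ otherwise.
- The second contributes at least $-2500\Pi$. It contributes $0$ if $n<k^*$, since $c_m>0$ implies $b_m\ge k^*$.
- The third contributes at least $-250\tilde\sigma_l(c)\ge-Ms$, by sublinearity and Lemma 9(ii).

We distinguish two cases.

*Case 1: $n\ge k^*$.* Here $\mu_{n+1}<2$, and the right derivative of $10^8\mu_{n+1}^2$ is at least $2\cdot10^4\,\Pi$. Hence $\partial_cV_n\ge\Pi-Ms$.

*Case 2: $n<k^*$.* If $\tau_l<5$, then $\partial_cV_n\ge2\Pi-Ms$. Otherwise $\sigma_{n+1}(x_{\ge l})\ge\tau_l-\eta_{n,l}\ge4$. Then $n$ is old, and $\partial_cV_n\ge-5\Pi-Ms$. □

Let $D:=(D_1^2+\dots+D_4^2)^{1/2}$, and note that $D\le M\|\xi\|$.

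**Lemma 11** *There is an absolute constant $\gamma\in(0,1)$ such that $\zeta:=\sum_{i=1}^4\gamma^i\zeta^i$ satisfies $\|\zeta\|\le MD$,*
$$\langle\xi,\zeta\rangle\le-\tfrac18\gamma^4D^2+M\theta\|\xi\|\,\|\xi_{<k_0}\|, \tag{12}$$
*and*
$$\zeta_n=-\kappa_n\xi_n\quad\text{with }\kappa_n\in[\gamma^4,1]\qquad\text{for all }n<k^*. \tag{13}$$

*Proof.* We have $\zeta^4=-\lambda\xi-v$, where now
$$v:=\sum_nx_n\xi_n\nabla\lambda_n+\nabla\|\rho\xi\|.$$
Let $W:=\|\xi_{\{n\,\mid\,\tau_n\ge1/4\}}\|$. Then $\|\rho\xi\|\le MW$, and $W\le D_4+2S$ by (7). The gradient of $\|\rho\xi\|$ equals $\sum_n\rho_n\xi_n^2\nabla\rho_n/\|\rho\xi\|$ if $\rho\xi\ne0$, and it is $0$ otherwise. By Lemma 10, $v$ is supported in $Z$, and the Cauchy–Schwarz inequality gives $\|v\|\le MW$.

We have $0\le\partial_c\lambda_n\le4\Pi$, and $\partial_c\lambda_n=0$ unless $\frac12\le\tau_n\le1$. In this range $\rho_n\ge10^{10}$. Thus
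$$\Big|\sum_nx_n\xi_n\partial_c\lambda_n\Big|\le10^{-9}\,\Pi\,\|\rho\xi\|.$$
Since $\partial_c\chi_n\ge0$, we have $\partial_c\rho_n\ge\rho_n\,\partial_cV_n/V_n$. Lemma 10 and $1\le V_n\le10^9$ yield
$$\partial_c\|\rho\xi\|\ge(10^{-9}\Pi-Ms)\|\rho\xi\|-M\Pi\|\xi_{<k_0}\|.$$
Combining the last two estimates gives $\langle c,v\rangle\ge-MWs-M\Pi\|\xi_{<k_0}\|$. By (7), replacing $c$ with $\xi_Z$ costs at most $MWS$. Using $\Pi\le2\theta\|\xi\|$ and then Young's inequality, we get
$$\begin{aligned}\langle\xi,\zeta^4\rangle&\le-D_4^2+M(D_4+S)\big(S+\sqrt{SD_4}\big)+M\theta\|\xi\|\|\xi_{<k_0}\|\\&\le-\tfrac14D_4^2+M\sum_{j<4}D_j^2+M\theta\|\xi\|\|\xi_{<k_0}\|.\end{aligned}$$

Add this inequality and the inequalities (8) with weights $\gamma^i$. For a sufficiently small absolute $\gamma$, the coefficient of $D_i^2$ is at most $-\gamma^i/8$, which proves (12). The other claims follow from Lemma 8, the bound $\|\zeta^4\|\le MW$, and the equality $\zeta^4_n=-\xi_n$ for $n<k^*$. □

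The last term in (12) is linear in $\xi_{<k_0}$, so the quadratic term cannot absorb it. This is where the new norm is needed.

**Lemma 12** *If $\varepsilon$ is below an absolute constant, then*
$$\|\xi+t\zeta\|_*\le(1+Mt^2)\|\xi\|_*\qquad\text{for all }0<t\le1 .$$

*Proof.* Let $\xi':=\xi+t\zeta$. By (1) and Lemma 11,
$$\|\xi'\|_*^2-\|\xi\|_*^2\le-\tfrac14\gamma^4tD^2+M\theta t\|\xi\|\|\xi_{<k_0}\|+\varepsilon\big(G(\xi')-G(\xi)\big)+Mt^2\|\xi\|^2. \tag{14}$$
It suffices to show that the first three terms on the right have a nonpositive sum. By Lemmas 9(i) and 11, there is an absolute $\delta>0$ such that $D\le\delta\|\xi\|$ implies
$$\|\xi_{\mathbb N\setminus J}\|\le\tfrac1{10}\|\xi\|\qquad\text{and}\qquad\|\zeta\|\le\tfrac1{10}\|\xi\|. \tag{15}$$

*Case 1: $D>\delta\|\xi\|$.* By (2), the sum is at most
$$t\big(-\tfrac14\gamma^4\delta^2+M\theta+M\varepsilon\big)\|\xi\|^2,$$
which is negative for small $\varepsilon$.

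*Case 2: $D\le\delta\|\xi\|$.* If $k>k^*$ and $n\in J$, then $\sigma_k(a^n)\le\mu_k(x)+\frac14<3$. Thus $A_k\cap J=\emptyset$, and (15) gives $g_k(\xi')=0$. If $k\le k^*$, then (13) gives
$$g_k(\xi')\|\xi'_{<k}\|\le\big(g_k(\xi)+MtD\big)(1-\gamma^4t)\|\xi_{<k}\|.$$
Since $\|\xi_{<k}\|\le D$ for these $k$, we conclude that
$$G(\xi')-G(\xi)\le-\gamma^4t\,G(\xi)+MtD^2. \tag{16}$$

We claim that
$$\|\xi\|\,\|\xi_{<k_0}\|\le G(\xi). \tag{17}$$
This is trivial if $k_0=1$. Otherwise, take $l$ as in (11) for the old index $k_0-1$, and let $n\in J$. If $b_n\ge l$, then Lemma 5(ii) gives
$$1\le\mu_{b_n}(a^n)\le\mu_l(x)+\tfrac12\le\tfrac56,$$
which is impossible. So $b_n<l$, and $\sigma_{k_0}(a^n)\ge\sigma_{k_0}(x_{\ge l})-\frac14\ge3$. Hence $J\subset A_{k_0}$. By (15), $g_{k_0}(\xi)=\|\xi\|$, which proves (17).

By (16) and (17), the sum of the first three terms in (14) is at most
$$t\big(-\tfrac14\gamma^4+M\varepsilon\big)D^2+t\big(M\theta-\gamma^4\varepsilon\big)G(\xi).$$
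Since $\theta=\varepsilon^2$, this is nonpositive for small $\varepsilon$. □

We can now prove the main result. Let $B:=\{x\in\ell_2\mid\|x\|\le1\}$.

**Theorem 13** *For every sufficiently small $\varepsilon>0$, there exist a uniformly smooth norm $\|\cdot\|_\varepsilon$ on $\ell_2$ with*
$$(1+\varepsilon)^{-1}\|x\|\le\|x\|_\varepsilon\le\|x\|$$
*and a mapping $T:B\to2^B$ with nonempty closed convex values, such that $T$ is nonexpansive with respect to $\|\cdot\|_\varepsilon$ and has no fixed point.*

*Proof.* We use the norm constructed above. For $x\in K$ put
$$U(x):=\overline{\operatorname{co}}\Big(u^0+\sum_{i=1}^4\gamma^iU_i(x)\Big),\qquad u^0:=(2^{-n})_{n\ge1}.$$

*Step 1: the Lipschitz estimate.* Let $0<t\le1$ and $\xi\in\mathbb R^N\setminus\{0\}$. At every regular point, the function
$$x\mapsto\inf\{\langle\xi,y\rangle\mid y\in x+tU(x)\}$$
has gradient $\xi+t\zeta$. By Lemmas 12 and 2(iii), it is $(1+Mt^2)\|\xi\|_*$-Lipschitz on $[0,\theta]^N$ with respect to $\|\cdot\|_\varepsilon$. We may enlarge $N$ while keeping $\xi$ fixed, so by continuity the estimate holds on $K$. Finitely supported $\xi$ are dense in $\ell_2$. By Lemma 2(i), the mapping $x\mapsto x+tU(x)$ is therefore $(1+Mt^2)$-Lipschitz on $K$ for $\|\cdot\|_\varepsilon$.

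Let $\pi:\ell_2\to K$ truncate each coordinate to $[0,\theta]$. This mapping is nonexpansive for $\|\cdot\|$, and also for $\|\cdot\|_\varepsilon$ by Lemma 4. Hence the Euler step
$$\Phi_t(x):=\pi\big(x+tU(x)\big)$$
is $(1+Mt^2)$-Lipschitz for $\|\cdot\|_\varepsilon$.

*Step 2: an invariant set.* By Lemma 7(i), there is $R>0$ such that $\|(u+\gamma^4x)^+\|\le\gamma^4R$ for all $x\in K$ and $u\in U(x)$. Since
$$0\le\pi(x+tu)\le(1-\gamma^4t)x+t(u+\gamma^4x)^+,$$
the set $C:=K\cap RB$ is mapped into itself by $\Phi_t$.

Choose $L\ge1$ such that $\|u\|\le L$ for all $x\in C$ and $u\in U(x)$, and put $t_0:=\theta/(2L)$. Let $T_m$ be the $m$-fold composition of $\Phi_{t_0/m}$. Its Lipschitz constant is at most $(1+Mt_0^2/m^2)^m$, which tends to $1$. Lemma 3 provides a mapping $T_\infty:C\to2^C$ that has nonempty closed convex values and is nonexpansive for $\|\cdot\|_\varepsilon$.

*Step 3: absence of fixed points.* Let $x\in C$, and take $n$ from Lemma 5(iii). Then $x_n<\theta/2$. Consider any $m$ Euler steps of size $t_0/m$ starting at $x$. Their total length, before truncation, is at most $t_0L=\theta/2$. So all iterates stay in $O_n$, and the $n$-th coordinate is never truncated from above.

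By Lemma 7(ii), each step increases the $n$-th coordinate by at least $2^{-n}t_0/m$. Thus every set $T_m(x)$ lies in the closed half-space
$$\{y\mid y_n\ge x_n+2^{-n}t_0\}.$$
The same is then true of $T_\infty(x)$, so $x\notin T_\infty(x)$.

Finally, define $T(x):=R^{-1}T_\infty(\pi(Rx))$ for $x\in B$. This mapping is nonexpansive for $\|\cdot\|_\varepsilon$ and has nonempty closed convex values in $B$. If $x\in T(x)$, then $Rx\in C$, so $Rx$ would be a fixed point of $T_\infty$. □

## 4 Consequences

In this section, $T$ is the mapping of Theorem 13. We first return to the quasi-equilibrium problem.

**Corollary 14**

(i) *For every bifunction $f$ on $B\times B$, problem (QEP) with constraint mapping $T$ has no solution, although $\inf_{x\in B}d(x,T(x))=0$.*

(ii) *No sequence with $d(x^k,T(x^k))\to0$ has a strongly convergent subsequence. In particular, $T$ is not hemicompact.*

(iii) *No mapping $T'$ with nonempty compact convex values $T'(x)\subset T(x)$ is nonexpansive for $\|\cdot\|_\varepsilon$.*

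*Proof.* By Nadler's theorem [5], a strict contraction of a complete metric space with nonempty closed bounded values has a fixed point. Applying it to $(1-1/k)T$ gives points $x^k$ with $d(x^k,T(x^k))\le1/k$. Since $T$ has no fixed point, (i) follows. Claim (ii) follows from the continuity of $x\mapsto d(x,T(x))$.

By [10], in a uniformly smooth Banach space, every nonexpansive self-mapping of a nonempty closed bounded convex set with nonempty compact convex values has a fixed point. This gives (iii). □

The next statement involves only the Hilbert norm. We write $T^m$ for the $m$-fold composition of $T$.

**Corollary 15** *For every $L>1$, there is a fixed point free mapping $T:B\to2^B$ with nonempty closed convex values such that, in the Hilbert norm,*
$$d^H(T^m(x),T^m(y))\le L\|x-y\|\qquad\text{for all }x,y\in B\text{ and }m\ge1.$$

*Proof.* Take a small $\varepsilon\le L-1$ in Theorem 13, and use Lemma 2(ii) and (3). □

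**Remark 16** The norm $\|\cdot\|_\varepsilon$ is not strictly convex. Take a finitely supported rational $z\in K$, supported in $\{m\mid b_m=2\}$, with $3\le\|z\|\le4$. In the proof of Lemma 5 we then have $b(z)=2$, so $n:=n(z)$ belongs to $A_2$. Hence $G(e_n+te_1)\ge|t|$ for small $t$, whereas $G(e_n)=0$. So $\|\cdot\|_*$ is not smooth at $e_n$, and its dual norm is not strictly convex. Corners of this kind absorb the linear term in (12), so our proof does not apply to uniformly convex norms.
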